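# The Local Cost of Decomposition in Training Multiquadric RBF Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition algorithms train a radial basis function network by alternating least-squares fits of the output weights with descent steps on the centers. We study how the number of fits grows with the number $M$ of centers. The analysis is local and concerns a sufficiently large noisy sample from a multiquadric network with $M$ units, in any fixed input dimension. First we show that, for any placement of distinct centers in a cube and any choice of descent steps, a run that stays near the minimizer needs in the worst case at least of order $M^2$ fits to halve the excess error. If the shape parameter is held fixed, the number grows faster than every power of $M$. Then we consider evenly spread centers, with the shape parameter scaled to their spacing. Here the order $M^2$ is attained, whether one center or all of them are moved between fits. After a small random perturbation, exact alternation reduces the mean excess error like $k^{-1/2}$ for $k\le M^2$. A longer step, which need not decrease the error until the weights are refitted, converges at a rate independent of $M$.

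## 1 Introduction

A multiquadric radial basis function (RBF) network with $M$ hidden units computes
$$y(x;w,c)=\sum_{i=1}^M w_i\,\phi(x-c_i),\qquad \phi(x)=(\|x\|^2+\sigma)^{1/2},$$
with weights $w_i\in\mathbb R$, centers $c_i\in\mathbb R^n$, and shape parameter $\sigma\in(0,1]$. It is trained on pairs $(x^p,t^p)$, $p=1,\dots,P$, by minimizing
$$E(w,c)=\frac1{2P}\Big[\sum_{p=1}^P\big(y(x^p;w,c)-t^p\big)^2+\epsilon\big(\|w\|^2+\|c\|^2\big)\Big],\qquad \epsilon>0 .$$

Buzzi, Grippo, and Sciandrone (2001) gave three globally convergent decomposition algorithms for this problem. Each solves a least-squares problem for $w$ and then moves the centers, jointly or one at a time, without increasing $E$. The authors observed that such methods make rapid progress at first and are slow in the end. They also suggested, without analysis, updating the weights incrementally after each center or group of centers has moved. We ask how slow these methods must become as the network grows, and whether a better center step or more frequent refitting can help.

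The local rate of exact alternation is a classical function of the Hessian blocks (Ruhe & Wedin, 1980; Bezdek, Hathaway, Howard, Wilson, & Windham, 1987). General bounds for block descent involve Lipschitz and convexity constants (Beck & Tetruashvili, 2013). It is also known that eliminating the weights by variable projection (Golub & Pereyra, 1973) can improve conditioning (Sjöberg & Viberg, 1997; Michelena, Ferreira Da Costa, & Picheral, 2026). These results do not determine the dependence on $M$.

That dependence has been studied for other models. Zhang, Zhao, Zhong, and Zhou (2023) analyze the Gram spectrum of ReLU units, and Cai, Doktorova, Falgout, and Herrera (2024) study conditioning and alternating solvers for univariate ReLU networks. For well-separated translates of a decaying low-pass kernel, Ferreira Da Costa and Chi (2023) obtain local rates independent of the number of translates. Multiquadrics do not decay, so every unit interacts with every other one.

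We work near the minimizer associated with a large sample from a network of the same size. We prove a worst-case lower bound of order $M^2$ on the number of fits needed to halve the excess error. It holds for every rule that moves the centers locally without increasing $E$, and it needs no assumption on the spacing of the centers. For evenly spread centers and $\sigma=O(M^{-2/n})$ we obtain the following worst-case orders, where a sweep moves every center once.

| Method | Fits to halve the error | Sweeps |
|---|---|---|
| Refit after moving all centers | $M^2$ | $M^2$ |
| Refit after every $b$ centers | $M^2$ | $Mb$ |
| Refit after each center | $M^2$ | $M$ |
| Long step, no descent required before the refit | $1$ | $1$ |

The exponents do not depend on $n$. To our knowledge, these bounds are new.

Section 2 gives the assumptions and the basic estimates. Section 3 contains the lower bound and describes the early stage of exact alternation. Sections 4 and 5 treat incremental refitting and long steps, and section 6 concludes. The convergence results are proved in appendixes A and B, and the estimates on multiquadrics in appendix C.

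## 2 Problem Formulation and Basic Estimates

Let $Q=[0,1)^n$ and $\Omega=[-1,2]^n$. Throughout, we make the following assumptions.

- The inputs $x^p$ are independent and have a common density $\rho$ on $\Omega$, with $0<\rho_-\le\rho\le\rho_+$.
- The targets are $t^p=y(x^p;w^*,c^*)+\eta^p$. The $\eta^p$ are independent and identically distributed, are independent of the inputs, and have mean zero and finite variance.
- The weights $w_i^*$ are nonzero, and the centers $c_i^*$ are distinct points of $Q$.

The upper bounds require in addition the following condition.

**Condition 1.** *Let $h=M^{-1/n}$. For a fixed $\kappa\ge1$, the centers $c_i^*$ are at least $h/\kappa$ apart, every point of $Q$ is within $\kappa h$ of one of them, and $\sigma\le\kappa^2h^2$.*

The letters $a$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $\rho_\pm$, and the parameters $\kappa,m,\theta$ when these occur. In particular, they do not depend on $M,P,\sigma,\epsilon,w^*$, or $c^*$. We always assume that $M$ exceeds a constant of this kind.

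Since $E$ is a strictly convex quadratic in $w$, we can define the smooth functions
$$W(c)=\arg\min_w E(w,c),\qquad F(c)=E(W(c),c).$$
We use the coordinates $v_i=w_i^*(c_i-c_i^*)$ for the centers. Balls, gradients, and Hessians refer to these coordinates, except where we write $\nabla_{c_i}$.

For $\alpha\in\mathbb R^M$ and $v\in\mathbb R^{nM}$, set
$$\lambda_{\alpha,v}(f)=\sum_{i=1}^M\big[\alpha_if(c_i^*)+v_i^T\nabla f(c_i^*)\big],\qquad u_{\alpha,v}(x)=\lambda_{\alpha,v}\big(\phi(x-\cdot)\big).$$
Thus $u_{\alpha,v}$ is the first-order change of the network output at $(w^*,c^*)$. We introduce three quadratic forms, which we identify with their matrices:
$$q(\alpha,v)=\int_\Omega u_{\alpha,v}^2\,\rho\,dx,\qquad G(v)=q(0,v),\qquad S(v)=\min_\alpha q(\alpha,v).$$
The form $G$ measures the effect of moving the centers with the weights frozen. The form $S$ measures what remains after the weights are refitted.

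**Proposition 1.**

*i. The form $q$ is positive definite. Hence $S^{-1}G$ has real eigenvalues $\mu_1\ge\dots\ge\mu_{nM}\ge1$.*

*ii. For every integer $m\ge0$, we have $\mu_1\ge aM^2(1+\sigma^{1/2}M^{1/n})^{2m}$.*

*iii. Under condition 1, $a\|v\|^2/M\le S(v)\le C\|v\|^2/M$ for all $v$.*

*iv. Under condition 1, $a(M/j)^2\le\mu_j\le C(M/j)^2$ for $j=1,\dots,nM$.*

The proof is in appendix C. The next proposition, proved in appendix A, transfers these estimates to the training problem.

**Proposition 2.** *With probability one, for all sufficiently large $P$, the function $E$ has a local minimizer $(\bar w,\bar c)$, which tends to $(w^*,c^*)$ as $P\to\infty$. Moreover, there is an open ball $U$ about $\bar c$ such that, for all $c,c'\in U$ and all $i$,*
$$\tfrac12q\le\nabla^2E(W(c),c')\le2q,\qquad \tfrac12\le\big(w_i^*/W_i(c)\big)^2\le2. \tag{2.1}$$

From now on we fix such a training set, and we call $\Delta(c)=F(c)-F(\bar c)$ the excess error. The required sample size and the radius of $U$ may depend on the network and the data. The Hessian of $F$ is a Schur complement of that of $E$, so equation 2.1 gives
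$$\tfrac12S\le\nabla^2F\le2S\quad\text{on }U. \tag{2.2}$$

## 3 A Lower Bound for Decomposition Algorithms

We call $\{c^k\}$ a *decomposition sequence* if
$$E(W(c^k),c^{k+1})\le E(W(c^k),c^k)\quad\text{for all }k. \tag{3.1}$$
The index $k$ counts the least-squares fits. All three algorithms of Buzzi et al. (2001) generate decomposition sequences, whatever line searches, inner solvers, and rules for skipping centers are used. The definition even admits a rule that knows $\bar c$.

**Proposition 3.** *Let $m\ge0$ be an integer, and let $U$ be sufficiently small. There is an open set $V\subset U$, whose closure contains $\bar c$, with the following property. If a decomposition sequence satisfies*
$$c^0\in V,\qquad c^1,\dots,c^k\in U,\qquad \Delta(c^k)\le\tfrac12\Delta(c^0),$$
*then*
$$k\ge aM^2\big(1+\sigma^{1/2}M^{1/n}\big)^{2m}.$$

Taking $m=0$ gives $k\ge aM^2$, uniformly in the centers and in $\sigma$. For fixed $\sigma$, the required number of fits grows faster than every power of $M$.

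Proposition 3 concerns unfavorable starting points. To describe random ones we consider *exact alternation*, in which $c^{k+1}$ minimizes $E(W(c^k),\cdot)$ over $U$. This is an instance of algorithm 1 of Buzzi et al. (2001).

**Proposition 4.** *Suppose that condition 1 holds. Then:*

*i. Near $\bar c$, exact alternation is a smooth map. The spectral radius of its Jacobian at $\bar c$ lies between $1-C/M^2$ and $1-a/M^2$.*

*ii. Let $c_i^0=\bar c_i+\delta\,\xi_i/w_i^*$, where $\xi$ is uniform on the unit sphere of $\mathbb R^{nM}$. For $1\le k\le M^2$,*
$$\frac a{\sqrt k}\le\lim_{\delta\to0}\frac{\mathbb E_\xi\,\Delta(c^k)}{\mathbb E_\xi\,\Delta(c^0)}\le\frac C{\sqrt k}.$$

Both propositions are proved in appendix A. Proposition 4 gives a local explanation of the behavior reported by Buzzi et al. (2001). A bounded number of iterations removes most of a random error, whereas the ultimate convergence factor is within $O(M^{-2})$ of one.

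## 4 An Incremental Decomposition Algorithm

We now refit the weights after each group of at most $b$ centers has moved, where $1\le b\le M$. Consider a step from $c$ to $c^+$ that changes only the centers of a group $I$, with $w=W(c)$. Let $d$ be the displacement in the coordinates $v$, and let $g=\nabla_{v_I}E(w,c)$.

**Condition 2.** *We have $c^+\in U$ and, for a fixed $\theta>0$,*
$$E(w,c)-E(w,c^+)\ge\theta\Big(\frac{\|g\|^2}b+\frac{\|d\|^2}M\Big).$$

**Algorithm INC**

**Data.** A point $c$, and a partition of $\{1,\dots,M\}$ into $r=\lceil M/b\rceil$ groups $I_1,\dots,I_r$ of at most $b$ indices.

**Step 1.** For $j=1,\dots,r$, compute $w=W(c)$ and then update the centers of $I_j$ by a step satisfying condition 2.

**Step 2.** Return to step 1.

We consider two ways of choosing the step, neither of which uses $w^*$:

a. Set $c_i^+=c_i-\nabla_{c_i}E(w,c)/(4bw_i^2)$ for $i\in I$.

b. Minimize $E(w,\cdot)$ within $U$, either over all the centers of $I$ or along the line determined by rule a.

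**Proposition 5.** *Suppose that condition 1 holds. Then:*

*i. Every sweep of algorithm INC that starts in $U$ multiplies $\Delta$ by at most $1-a/(Mb)$.*

*ii. If the starting point is close enough to $\bar c$, rules a and b satisfy condition 2 at every step, with $\theta$ independent of $M$ and $b$.*

The proof is in appendix B. The successive points of algorithm INC form a decomposition sequence, and a sweep contains between $M/b$ and $2M/b$ fits. Propositions 3 and 5 therefore show that halving the excess error takes, in the worst case, of order $M^2$ fits and $Mb$ sweeps.

**Remark 1.** Let $n$ be fixed and $P\ge M$. A factorization of the least-squares problem can be updated after one column changes in $O(PM)$ operations (Golub & Van Loan, 2013). With rule a, a sweep therefore costs $O(PM^2)$ operations for every $b$. Under condition 1, refitting after each center halves the excess error in $O(PM^3)$ operations. Refitting once per sweep by a dense factorization takes of order $PM^4$ in the worst case. Thus the modification suggested by Buzzi et al. (2001) gains a factor of order $M$.

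## 5 A Long-Step Algorithm

Under condition 1, proposition 1 and equation 2.2 show that the condition number of $F$ is bounded independently of $M$. The growth with $M$ found above is therefore caused by requirement 3.1, which tests a center step before the weights have adapted to it.

The next scheme drops this requirement. It is the gradient method for the variable projection function $F$. Scaling by inverse squared weights is also used by Ferreira Da Costa and Chi (2023).

**Algorithm VP**

**Data.** A point $c^0$ and a number $\gamma>0$.

**Step 0.** Set $k=0$.

**Step 1.** Compute $w=W(c^k)$.

**Step 2.** For $i=1,\dots,M$, set $c_i^{k+1}=c_i^k-\gamma M\,\nabla_{c_i}E(w,c^k)/w_i^2$.

**Step 3.** Increase $k$ by one and return to step 1.

**Proposition 6.** *Suppose that condition 1 holds. There is $\gamma_0>0$, depending only on $n,\rho_\pm,\kappa$, such that for $\gamma\le\gamma_0$ and $c^0$ close enough to $\bar c$,*
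$$\Delta(c^{k+1})\le(1-a\gamma)\,\Delta(c^k)\quad\text{for all }k.$$

The proof is in appendix B. Algorithm VP uses the same direction as rule a with $b=M$, and its step is $4\gamma M^2$ times longer.

## 6 Conclusion

In the model studied here, no local center step that decreases the error at frozen weights can avoid a worst-case cost of order $M^2$ fits. For evenly spread centers and a correspondingly small shape parameter, this order is exact. Incremental refitting then saves one factor of $M$ in arithmetic, and longer steps save both.

The results are local, the sample size is not quantified, and the constants depend on the input dimension. They do not predict running times for small networks with many inputs, and they do not cover targets outside the network class. For algorithm 3 of Buzzi et al. (2001), with its own line search and thresholds, we have proved only the lower bound.

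## Appendix A

**Proof of Proposition 2.** On a compact set of parameters, the $p$th squared residual and its first two derivatives are continuous and bounded by a multiple of $1+(\eta^p)^2$. We apply the uniform strong law of large numbers (Jennrich, 1969). With probability one, $E$ converges locally uniformly, together with its first two derivatives, to
$$E_\infty(w,c)=\frac12\int_\Omega\big(y(x;w,c)-y(x;w^*,c^*)\big)^2\rho\,dx+\frac12\operatorname{Var}\eta^1 .$$
The Hessian of $E_\infty$ at $(w^*,c^*)$ is $q$, which is positive definite.

Choose a closed ball about this point on which $\frac23q\le\nabla^2E_\infty\le\frac32q$ and $\frac12\le(w_i^*/w_i)^2\le2$. For large $P$, we have $\frac12q\le\nabla^2E\le2q$ on the ball. The minimizer $(\bar w,\bar c)$ of $E$ over the ball tends to $(w^*,c^*)$, so it is eventually interior. It is then stationary, which gives $\bar w=W(\bar c)$. Equation 2.1 follows from the continuity of $W$. ∎

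For the next two proofs, write
$$\nabla^2E(\bar w,\bar c)=\begin{pmatrix}A&B\\B^T&\bar G\end{pmatrix},\qquad \bar S=\bar G-B^TA^{-1}B .$$
The Jacobian of $W$ at $\bar c$ is $-A^{-1}B$, and $\nabla^2F(\bar c)=\bar S$. Let $\bar\mu_1\ge\dots\ge\bar\mu_{nM}\ge1$ be the eigenvalues of $\bar S^{-1}\bar G$. Equations 2.1 and 2.2 and the minimax principle give
$$\mu_j/4\le\bar\mu_j\le4\mu_j. \tag{A.1}$$

**Proof of Proposition 3.** Set $\Lambda=\bar\mu_1-1$ and $\|w\|_A^2=w^TAw$. Since $M$ is large, $\Lambda\ge\mu_1/8$. If $c$ has displacement $d$ from $\bar c$, then
$$\|W(c)-\bar w\|_A^2=d^T(\bar G-\bar S)d+o(\|d\|^2),\qquad 2\Delta(c)=d^T\bar Sd+o(\|d\|^2).$$
Hence, for $U$ small enough,
$$\|W(c)-\bar w\|_A\le1.1\sqrt{2\Lambda\Delta(c)}\quad\text{for all }c\in U. \tag{A.2}$$
Define the open set
$$V=\big\{c\in U:\ \|W(c)-\bar w\|_A>0.9\sqrt{2\Lambda\Delta(c)}\big\}.$$
It contains all small nonzero displacements from $\bar c$ along an eigenvector for $\bar\mu_1$.

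Consider a sequence as in the statement. By equation A.2,
$$\|W(c^k)-W(c^0)\|_A\ge\Big(0.9-\frac{1.1}{\sqrt2}\Big)\sqrt{2\Lambda\Delta(c^0)}\ge0.1\sqrt{2\Lambda\Delta(c^0)}. \tag{A.3}$$

We bound the same distance from above, using the quadratic expansion in $w$ by which Buzzi et al. (2001, equation A.4) prove convergence. By equation 2.1, $\nabla^2_{ww}E\ge A/4$ when the centers lie in $U$. Thus equation 3.1 implies
$$F(c^j)-F(c^{j+1})\ge E(W(c^j),c^{j+1})-E(W(c^{j+1}),c^{j+1})\ge\tfrac18\|W(c^j)-W(c^{j+1})\|_A^2 .$$
Summing over $j<k$, and using the Cauchy–Schwarz inequality and $\Delta(c^k)\ge0$, we obtain
$$\|W(c^k)-W(c^0)\|_A^2\le8k\,\Delta(c^0).$$
Since $\Delta(c^0)>0$, comparison with equation A.3 gives $k\ge\Lambda/400$. Assertion ii of proposition 1 completes the proof. ∎

**Proof of Proposition 4.** The implicit function theorem solves $\nabla_vE(W(c),c^+)=0$ smoothly for $c^+$ when $c$ is near $\bar c$. By convexity, $c^+$ is the minimizer over $U$. The Jacobian of this map at $\bar c$ is
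$$T=\bar G^{-1}B^TA^{-1}B=I-\bar G^{-1}\bar S,$$
with eigenvalues $1-1/\bar\mu_j$. By equation A.1 and proposition 1,
$$a(j/M)^2\le1/\bar\mu_j\le C(j/M)^2. \tag{A.4}$$
This proves assertion i.

The matrix $Z=\bar S^{1/2}T\bar S^{-1/2}$ is symmetric and positive semidefinite. The limit in assertion ii equals
$$\frac{\operatorname{tr}\big((T^k)^T\bar S\,T^k\big)}{\operatorname{tr}\bar S}=\frac{\operatorname{tr}(\bar SZ^{2k})}{\operatorname{tr}\bar S}.$$
All eigenvalues of $\bar S$ are of order $1/M$. The limit therefore lies between constant multiples of
$$\frac1M\sum_{j=1}^{nM}(1-1/\bar\mu_j)^{2k}.$$
By equation A.4, this quantity is at most $M^{-1}\sum_{j\ge1}e^{-akj^2/M^2}\le C/\sqrt k$.

For the lower bound, consider the indices $j\le\lceil a_1M/\sqrt k\rceil$, where $a_1$ is a small constant. For $M$ large, equation A.4 gives $1/\bar\mu_j\le1/2$ for these indices. Since $k\le M^2$, they also satisfy $j\le(a_1+1)M/\sqrt k$, so that $1/\bar\mu_j\le C/k$. As $1-s\ge e^{-2s}$ on $[0,1/2]$, each corresponding term is at least $e^{-4C}$. There are at least $a_1M/\sqrt k$ such terms. ∎

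## Appendix B

Assume condition 1. Equation 2.2 and proposition 1 give constants $a_0,C_0$ such that, on $U$,
$$\frac{a_0}MI\le\nabla^2F\le\frac{C_0}MI,\qquad \|\nabla F\|^2\ge\frac{2a_0}M\Delta. \tag{B.1}$$
We also have $\nabla F(c)=\nabla_vE(W(c),c)$. The sets $U_\delta=\{c\in U:\Delta(c)\le\delta\}$ shrink to $\bar c$ as $\delta\to0$. We write $\chi_i=(w_i^*/W_i(c))^2\in[\frac12,2]$.

**Proof of Proposition 5.** For assertion i we adapt the sweep argument of Beck and Tetruashvili (2013). Let $c^{(0)},\dots,c^{(r)}$ be the points of a sweep, and let $g_j,d_j$ be the gradient and displacement of its $j$th step. Set $D=F(c^{(0)})-F(c^{(r)})$. Refitting does not increase $E$, so condition 2 gives
$$\sum_j\|g_j\|^2\le bD/\theta,\qquad \sum_j\|d_j\|^2\le MD/\theta .$$
The $d_j$ have disjoint supports, and $g_j=\nabla_{v_{I_j}}F(c^{(j-1)})$. By equation B.1,
$$\|\nabla_{v_{I_j}}F(c^{(0)})\|^2\le2\|g_j\|^2+\frac{2C_0^2}{M^2}\sum_l\|d_l\|^2 .$$
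Summing over $j$ and using $r\le M$, we get
$$\frac{2a_0}M\Delta(c^{(0)})\le\|\nabla F(c^{(0)})\|^2\le\frac{2(b+C_0^2)}\theta D .$$
This proves assertion i.

For assertion ii, note that $\|\nabla\phi\|\le1$. For $d$ supported on a group, it follows that
$$G(d)\le\Big(\sum_i\|d_i\|\Big)^2\le b\|d\|^2 .$$
Since also $G\ge S$, the Hessian of $E(w,\cdot)$ with respect to $v_I$ lies between $(a/M)I$ and $2bI$ on $U$.

Let $c\in U_\delta$ with $\delta$ small. Rule a gives $d_i=-\chi_ig_i/(4b)$. The step stays in $U$ and decreases $E$ by at least
$$\sum_{i\in I}\Big(\frac{\chi_i}{4b}-\frac{\chi_i^2}{16b}\Big)\|g_i\|^2\ge\frac{\|g\|^2}{16b}.$$
As $\|d\|\le\|g\|/(2b)$, condition 2 holds.

Rule b minimizes over the intersection of $U$ with an affine set containing both $c$ and the point given by rule a. By strong convexity, every point of this intersection with value at most $E(w,c)$ is within $CM\|g\|$ of $c$. Thus the minimizer exists when $\delta$ is small. The decrease is at least that of rule a, and by strong convexity it is also at least $a\|d\|^2/M$. So condition 2 holds again.

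In both cases $c^+\in U$ and $F(c^+)\le F(c)$. Hence $c^+\in U_\delta$, and the argument applies to every later step. ∎

**Proof of Proposition 6.** Let $c^k\in U_\delta$ and $g=\nabla F(c^k)$. The displacement is $d_i=-\gamma M\chi_ig_i$, so $c^{k+1}\in U$ if $\delta$ is small. For $\gamma\le1/(2C_0)$, equation B.1 gives
$$F(c^k)-F(c^{k+1})\ge\sum_i\gamma M\chi_i\Big(1-\frac{C_0\gamma\chi_i}2\Big)\|g_i\|^2\ge\frac{\gamma M}4\|g\|^2\ge\frac{a_0\gamma}2\Delta(c^k).$$
In particular $c^{k+1}\in U_\delta$, and the result follows by induction. ∎

## Appendix C

In this appendix we prove proposition 1. Three of the tools are familiar in RBF approximation:

- decay produced by annihilating polynomials (see Beatson, Cherrie, & Mouat, 1999);
- local polynomial reproduction (see Wendland, 2005);
- Fourier estimates for separated centers (Narcowich & Ward, 1991).

Polynomial reproduction can fail for arbitrarily placed centers. Lemma 2 replaces it in that case.

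Fix $m\ge0$, and let $\Pi$ be the space of polynomials on $\mathbb R^n$ of degree at most $n+1+m$. By a functional we mean a finite linear combination $\lambda$ of point values and first derivatives, and we write $u_\lambda(x)=\lambda(\phi(x-\cdot))$. We call $\lambda$ a *molecule of mass $\beta$* on a cube $K$ if it is supported in $K$, vanishes on $\Pi$, and satisfies
$$|\lambda(f)|\le\beta\sup_K\|\nabla f\|\quad\text{for all smooth }f.$$

For a cube with midpoint $z$ and side $\ell$, set $\omega_K(x)=(1+\|x-z\|/\ell)^{-n-1}$. Consider cubes with a common side $\ell$, such that every ball of radius $\ell$ contains a bounded number of their midpoints, counted with multiplicity. Then $\sum_K\omega_K\le C$ and $\int\omega_K\le C\ell^n$. The Cauchy–Schwarz inequality gives
$$\int\Big(\sum_K\beta_K\omega_K\Big)^2dx\le C\ell^n\sum_K\beta_K^2. \tag{C.1}$$

**Lemma 1.** *A molecule of mass $\beta$ on a cube $K$ of side $\ell$ satisfies*
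$$|u_\lambda|\le C\beta\,(1+\sigma^{1/2}/\ell)^{-m}\,\omega_K .$$

**Proof.** Let $R=\phi(x-z)\ge\max\{\|x-z\|,\sigma^{1/2}\}$. It suffices to prove
$$|u_\lambda(x)|\le C\beta(1+R/\ell)^{-n-1-m}.$$
If $R\le\sqrt n\,\ell$, this follows from $\|\nabla\phi\|\le1$.

Otherwise $\phi(x-y)\ge R/2$ for all $y\in K$. The derivatives of $\phi$ of order $j$ are bounded by $C_j\phi^{1-j}$, because $\phi(x)$ is the Euclidean norm of $(x,\sigma^{1/2})$. Subtract from $\phi(x-\cdot)$ its Taylor polynomial of degree $n+1+m$ at $z$. This does not change the value of $\lambda$, and the gradient of the remainder is at most $C(\ell/R)^{n+1+m}$ on $K$. ∎

We next use the following case of the quasi-convex decomposition theorem with parameters (Kurdyka & Parusiński, 2006).

> There is a constant $L=L(n)$ such that every semialgebraic set in $\mathbb R^n\times\mathbb R^s$ is a finite union of sets $\mathcal B$ with the following property. For each $p\in\mathbb R^s$, any two points $y,y'$ of the fiber $\{x:(x,p)\in\mathcal B\}$ can be joined within that fiber by an arc of length at most $L\|y-y'\|$.

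**Lemma 2.** *There are constants $N\ge2$ and $\Gamma\ge1$, depending only on $n$ and $m$, with the following property. Any $N$ distinct points $y_1,\dots,y_N$ of a cube $K$ support a molecule*
$$\lambda(f)=\sum_j\big[\alpha_jf(y_j)+v_j^T\nabla f(y_j)\big]$$
*of mass $\Gamma$ on $K$ such that $\sum_j\|v_j\|\le\Gamma$ and $e_l^T\sum_jv_j=1$ for some coordinate vector $e_l$.*

**Proof.** Set $\Gamma=2\sqrt n(1+L)$. Apply the theorem to
$$\big\{(x,p)\in\mathbb R^n\times\Pi^n:\ \|Dp(x)-I\|\le\sqrt n/\Gamma\big\},$$
where $Dp$ is the Jacobian matrix. Let $N$ exceed the number of resulting pieces.

Given the points, define
$$\mathcal Tf=\Big(\Big(\frac{f(y_j)-f(y_k)}{\|y_j-y_k\|}\Big)_{j<k},\ \big(\nabla f(y_j)\big)_j\Big).$$
We norm the target space by the largest absolute value of a scalar entry or Euclidean norm of a vector entry. Then $\|\mathcal Tf\|\le\sup_K\|\nabla f\|$. Let $\zeta_l$ have all scalar entries zero and all vector entries equal to $e_l$.

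We claim that some $\zeta_l$ is at distance at least $1/\Gamma$ from $\mathcal T\Pi$. Otherwise there is $p=(p_1,\dots,p_n)\in\Pi^n$ such that, for all $j,k$,
$$\|Dp(y_j)-I\|\le\frac{\sqrt n}\Gamma,\qquad \|p(y_j)-p(y_k)\|\le\frac{\sqrt n}\Gamma\|y_j-y_k\| .$$
Two distinct points $y_j,y_k$ then lie in the fiber over $p$ of the same piece. Integrating $Dp-I$ along the arc provided by the theorem gives
$$\|p(y_j)-p(y_k)-(y_j-y_k)\|\le\frac{L\sqrt n}\Gamma\|y_j-y_k\| .$$
Together these inequalities yield $\|y_j-y_k\|\le\frac12\|y_j-y_k\|$, a contradiction.

By the Hahn–Banach theorem, some linear form of norm at most $\Gamma$ vanishes on $\mathcal T\Pi$ and equals one at $\zeta_l$. Its composition with $\mathcal T$ is the required molecule, and the $v_j$ are its coefficients on the vector entries. ∎

For the lower bound on $S$ we invert convolution with $\phi_\tau(x)=(\|x\|^2+\tau)^{1/2}$. We have
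$$\phi_\tau(x)=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-s(\|x\|^2+\tau)}\big)s^{-3/2}ds .$$
Let $\mathcal S_0$ be the space of functions whose Fourier transforms are smooth and compactly supported away from zero. Such functions have integral zero. By Fubini's theorem, convolution with $\phi_\tau$ acts on $\mathcal S_0$ as the Fourier multiplier
$$-\frac1{2\sqrt\pi}\int_0^\infty(\pi/s)^{n/2}e^{-s\tau-\|\xi\|^2/(4s)}s^{-3/2}ds .$$
This multiplier is negative. It and all its $\xi$-derivatives are jointly continuous for $\tau\ge0$ and $\xi\ne0$. Consequently, every $f\in\mathcal S_0$ can be written as
$$f=\phi_\tau*g,\qquad |g(x)|\le C(1+\|x\|)^{-2n-2}, \tag{C.2}$$
where, for given $f$, the bound is uniform over bounded sets of $\tau\ge0$.

**Lemma 3.** *Given $\kappa\ge1$, there are $\ell_0>0$ and $\delta_0\in(0,\frac12)$ with the following property. Let $\ell\le\ell_0$ and $\sigma\le\kappa^4\ell^2$, and let $z_1,\dots,z_J\in Q$ be at least $\ell$ apart. Let $\pi_j$ be a finitely supported probability measure on the closed ball of radius $\delta_0\ell$ about $z_j$. Then every functional*
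$$\lambda(f)=\sum_j\Big[\alpha_jf(z_j)+\int v_j^T\nabla f\,d\pi_j\Big]$$
*satisfies $\int_\Omega u_\lambda^2\,dx\ge a\ell^n\sum_j\|v_j\|^2$.*

**Proof.** Choose real $f_0,\dots,f_n\in\mathcal S_0$ such that the vectors $(f_l(0),\nabla f_l(0))$ are the standard basis of $\mathbb R^{n+1}$. For instance, take $f_0$ radial with nonnegative Fourier transform, and take multiples of its partial derivatives for the others.

Let $r=\ell/R$, with $R\ge1$ to be chosen. Set
$$f_{jl}(y)=f_l\big((y-z_j)/r\big),\qquad \zeta=(r\alpha_j,v_j)_j .$$
The numbers $r\lambda(f_{jl})$ form a vector $X\zeta$, where $X$ is a square matrix. Its diagonal blocks differ from the identity by at most $C\delta_0R$. Its $(j,k)$ block, for $j\ne k$, is bounded by $C(R\|z_j-z_k\|/\ell)^{-n-1}$. By separation, the absolute row and column sums of $X-I$ are at most $C(\delta_0R+R^{-n-1})$. We fix $R$ large and then $\delta_0$ small, so that $\|X\zeta\|\ge\|\zeta\|/2$.

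Apply equation C.2 to $f_l$ with $\tau=\sigma/r^2\le\kappa^4R^2$, obtaining $g_l$. Set $g_{jl}(x)=g_l((x-z_j)/r)$. A change of variables gives
$$r\lambda(f_{jl})=r^{-n}\int_{\mathbb R^n}u_\lambda\,g_{jl}\,dx .$$
Since $\int|g_{jl}|\le Cr^n$ and $\sum_{j,l}|g_{jl}|\le C$, the Cauchy–Schwarz inequality yields
$$\sum_{j,l}\Big(\int_\Omega u_\lambda g_{jl}\Big)^2\le Cr^n\int_\Omega u_\lambda^2 .$$
Outside $\Omega$ we have $\|x-z_j\|\ge1$ and $|u_\lambda(x)|\le C\|x-z_j\|\,r^{-1}\sqrt J\,\|\zeta\|$. By equation C.2, the integral of $|u_\lambda g_{jl}|$ over this region is at most $Cr^{2n+1}\sqrt J\,\|\zeta\|$. As $J\le Cr^{-n}$, we conclude that
$$\tfrac12\|\zeta\|\le Cr^{-n/2}\|u_\lambda\|_{L^2(\Omega)}+Cr\|\zeta\| .$$
For $\ell_0$ small, the last term is absorbed by the left side. ∎

**Proof of Proposition 1.**

*Assertion i.* If $q(\alpha,v)=0$, the analytic function $u_{\alpha,v}$ vanishes on $\mathbb R^n$. By equation C.2, $\lambda_{\alpha,v}$ vanishes on $\mathcal S_0$. Its Fourier transform is therefore zero away from the origin, and by continuity everywhere. Since the centers are distinct, $\alpha=0$ and $v=0$. Finally, $G\ge S$ gives $\mu_j\ge1$.

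*Assertion ii.* Fix $\delta=2^{-j_0}\le1/(40\sqrt n\,\Gamma)$. Some dyadic cube $Q'\subset Q$ of side $\delta$ contains at least $\delta^nM$ centers. Let $j_1$ be the largest integer with $N2^{nj_1}\le M/2$. Then $2^{-nj_1}\le C/M$, and $j_1\ge j_0$ for large $M$.

We form disjoint groups of centers in $Q'$. Begin at a dyadic level so fine that each cube contains at most one center, and pass through successively coarser levels, ending with side $2^{-j_1}$. In each cube, form groups of $N$ unused centers until fewer than $N$ remain.

Each cube receives at most $2^n$ groups, since each of its children left fewer than $N$ centers unused. At the end, at most $N\delta^n2^{nj_1}\le\delta^nM/2$ centers are unused.

Apply lemma 2 to each group in its cube, and keep the groups with the most frequent index $l$. Their number $\nu$ satisfies
$$\frac{\delta^nM}{2nN}\le\nu\le M .$$
Let $\lambda_{\alpha,v}$ be the sum of their molecules. Applying lemma 1 and equation C.1 at each level gives
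$$S(v)^{1/2}\le C\sum_{j\ge j_1}(1+2^j\sigma^{1/2})^{-m}(2^{-nj}M)^{1/2}\le C\big(1+\sigma^{1/2}M^{1/n}\big)^{-m}. \tag{C.3}$$

On the other hand, $s=\sum_iv_i$ satisfies $\|s\|\ge\nu$, while $\sum_i\|v_i\|\le\Gamma\nu$. Let $z$ be the midpoint of $Q'$, and put $x_0=z+s/(2\|s\|)$. Since $\sigma\le1$,
$$s^T\nabla\phi(x_0-z)\ge\nu/\sqrt5 .$$
If $\|x-x_0\|\le\delta$ and $c_i^*\in Q'$, then $x-c_i^*$ is within $2\sqrt n\,\delta\le\frac14$ of $x_0-z$. On that ball, $\|\nabla^2\phi\|\le4$. Therefore
$$|u_{0,v}(x)|\ge\nu/\sqrt5-8\sqrt n\,\delta\,\Gamma\nu\ge\nu/5 .$$
The ball of radius $\delta$ about $x_0$ lies in $\Omega$, so $G(v)\ge aM^2$. Together with equation C.3, this proves assertion ii.

In the rest of the proof we take $m=0$ and assume condition 1.

*Assertion iii.* The lower bound is lemma 3 with $z_i=c_i^*$, $\ell=h/\kappa$, and $\pi_i$ the point mass at $z_i$.

For the upper bound, let $K_i\subset[0,1]^n$ be a closed cube of side $Rh$ containing $c_i^*$, where $R$ is a large constant. Every point of $K_i$ is within $(1+\sqrt n)\kappa h$ of a center in $K_i$. By scaling and equivalence of norms on $\Pi$,
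$$\sup_{K_i}\|\nabla p\|\le\frac C{Rh}\sup_{K_i}|p|,\qquad p\in\Pi,$$
with $C$ independent of $R$. For $R$ large it follows that $\sup_{K_i}|p|\le2\max_{c_j^*\in K_i}|p(c_j^*)|$. Hence
$$|v_i^T\nabla p(c_i^*)|\le\frac{C\|v_i\|}h\max_{c_j^*\in K_i}|p(c_j^*)| .$$

By the Hahn–Banach theorem, there are numbers $\alpha_{ij}$, with $\sum_j|\alpha_{ij}|\le C\|v_i\|/h$, such that
$$\lambda_i(f)=v_i^T\nabla f(c_i^*)+\sum_{c_j^*\in K_i}\alpha_{ij}f(c_j^*)$$
vanishes on $\Pi$. In particular $\sum_j\alpha_{ij}=0$, so $\lambda_i$ is a molecule of mass $C\|v_i\|$ on $K_i$. The sum of the $\lambda_i$ has the form $\lambda_{\alpha,v}$. By separation, equation C.1 applies to the $K_i$, and with lemma 1 it gives $S(v)\le Ch^n\|v\|^2$.

*Assertion iv.* By assertion iii, it suffices to show that the eigenvalues $G_1\ge G_2\ge\cdots$ of $G$ are of order $M/j^2$.

Divide $Q$ into $J\le M$ equal cubes $K$, where $J$ is an $n$th power. Each contains at most $CM/J$ centers. Let $d=\dim\Pi>n$. The conditions
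$$\sum_{c_i^*\in K}v_i^T\nabla p(c_i^*)=0\quad\text{for all }K\text{ and all }p\in\Pi$$
define a subspace of codimension at most $dJ$. On it, the part of $\lambda_{0,v}$ supported in $K$ is a molecule of mass $\sum_{c_i^*\in K}\|v_i\|$. Lemma 1 and equation C.1 give $G(v)\le CMJ^{-2}\|v\|^2$ there, so
$$G_{dJ+1}\le CM/J^2 .$$
For $j>d$, take the largest $n$th power $J$ with $dJ<j$. Then $j/(2^nd)\le J\le M$, and so $G_j\le CM/j^2$. For $j\le d$, the same bound follows from $G_1\le M$.

For the lower bound, let $z_1,\dots,z_J$ be the midpoints of the cubes, and let $\ell=J^{-1/n}$. Suppose that $2\kappa h/\delta_0\le\ell\le\ell_0$. This holds for all $n$th powers $J$ in an interval $[J_0,a_1M]$, where $J_0$ and $a_1$ are constants. By condition 1 and a comparison of volumes, the ball of radius $\delta_0\ell$ about $z_k$ contains $n_k\ge aM/J$ centers.

Given $\beta\in\mathbb R^J$, set $v_i=\beta_ke_1/n_k$ for the centers in the $k$th ball, and $v_i=0$ for the other centers. Lemma 3, with $\pi_k$ uniform on the centers of the $k$th ball, gives
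$$G(v)\ge\frac aJ\|\beta\|^2\ge\frac{aM}{J^2}\|v\|^2 .$$
These vectors form a subspace of dimension $J$, so $G_J\ge aM/J^2$.

If $j\le2^{-n}a_1M$, there is an admissible $J$ with $j\le J\le Cj$, and hence $G_j\ge aM/j^2$. For larger $j$, the same bound follows from $G\ge S\ge(a/M)I$. ∎
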